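# Branches and Curves in the Interior Band of Some Nonmonotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior band of a continuous complementarity problem is the set of all its central points. Zhao and Isac proved that either a central point with a given parameter exists or the function has an exceptional family. We show that the point in this alternative can be replaced by an unbounded connected set of central points. For strictly feasible quasi-P$_*$ problems with bounded solution set, it follows that the nonemptiness and upper semicontinuity of the associated multivalued mapping are consequences of its boundedness property alone. We also settle a boundedness question left open by those authors. For quasi monotone functions we show that the band is parametrized by the value of the logarithmic barrier. For strictly feasible pseudomonotone problems it is a single curve running from the solution set to infinity, with no properness or univalence assumption. We characterize the compact arcs that occur in such curves and show that they can have Hausdorff dimension two. For every positive quasi-P$_*$ constant, the curve theorem fails.

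**Key words.** nonlinear complementarity problems, central path, interior band, exceptional family, quasi-P$_*$-maps, quasi monotone maps

**AMS subject classifications.** 90C33, 90C51, 47H11

## 1. Introduction

Let $f:R^n_+\to R^n$ be continuous. The nonlinear complementarity problem (NCP) asks for a vector $x$ such that

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0 .$$

Interior-point methods approach its solution set $\mathcal S$ through the sets

$$\mathcal U(\varepsilon)=\{x\ge 0:\ f(x)\ge 0,\ Xf(x)=\varepsilon e\},\qquad \varepsilon\ge 0, \tag{1}$$

where $X=\operatorname{diag}(x)$ and $e=(1,\dots,1)^T$. Thus $\mathcal U(0)=\mathcal S$. The union $\mathcal B=\bigcup_{\varepsilon>0}\mathcal U(\varepsilon)$ is called the *interior band*. It lies in the set $\mathcal F=\{x>0: f(x)>0\}$, and the NCP is *strictly feasible* if $\mathcal F\neq\emptyset$.

For a strictly feasible monotone problem, $\mathcal U(\cdot)$ is single-valued and continuous on $(0,\infty)$, and $\mathcal B$ is the central path [8, 15, 17]. This remains true for P$_0$-functions under properness conditions [7, 14]. For pseudomonotone functions, strict feasibility gives solvability [12], and its relation to the boundedness of $\mathcal S$ is studied in [9].

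Other trajectories have also been considered. Zhao and D. Li [24] introduced a regularized path for P$_0$ problems. Zhao and G.-N. Li [25] gave a sufficient condition for the existence and boundedness of a homotopy path for quasi monotone problems (see the account in [11]). Sun [21] recently studied paths for smooth variational inequalities on a simplex.

The work closest to ours is that of Zhao and Isac [22], who studied the following properties of the multivalued mapping (1).

(a) $\mathcal U(\varepsilon)$ *is nonempty for all* $\varepsilon>0$.

(b) $\bigcup_{0<\varepsilon\le\bar\varepsilon}\mathcal U(\varepsilon)$ *is bounded for all* $\bar\varepsilon>0$.

(c) $\mathcal U(\cdot)$ *is upper semicontinuous on* $(0,\infty)$.

(d) $\mathcal U(\cdot)$ *is continuous on* $(0,\infty)$ *if it is single-valued there.*

Their main tool is an alternative theorem: for each $\varepsilon>0$, either $\mathcal U(\varepsilon)\ne\emptyset$ or $f$ has an interior-point-$\varepsilon$-exceptional family. For strictly feasible quasi-P$_*$ problems, which include the quasi monotone ones, they obtained (a) under a properness condition. They obtained (b) under a stronger condition, and left open whether the weaker one suffices. Property (c) required in addition the weak univalence of a smoothed Fischer–Burmeister function. A path was obtained only when that function is univalent.

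Properties (a)–(d) do not say whether the band leads anywhere in a connected way. We therefore add a fifth property.

(e) $\mathcal B$ *contains an unbounded connected set whose closure meets* $\mathcal S$.

We call such a set a *central branch*. Our results are as follows.

1. For every continuous $f$, the point in the alternative theorem of [22] can be replaced by an unbounded connected set (Theorem 3.1).

2. For a quasi-P$_*$-map with $\mathcal S$ bounded, (e) is equivalent to strict feasibility. In that case (b) alone implies all of (a)–(e) (Theorem 4.1). Strict feasibility and the weaker properness condition of [22] imply (a)–(e), which answers the open question (Corollary 4.1).

3. For a quasi monotone function, the band has at most one point on each level set of $\sum_i\log x_i$, and it is a union of curves that lead to $\mathcal S$ (Theorem 4.3). For a strictly feasible pseudomonotone problem, the band is exactly one curve from $\mathcal S$ to infinity, and $\mathcal F$ is homeomorphic to $R^n$ (Corollary 4.2). No properness or univalence is assumed. The curve cannot always be parametrized by $\varepsilon$.

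4. One explicit inequality characterizes the compact arcs that occur in these curves (Theorem 4.4). For strictly feasible quasi-P$_*$ problems the band embeds in the plane (Theorem 4.2). For every positive quasi-P$_*$ constant it may contain a disc, or contain no path from $\mathcal S$ to infinity (Example 4.1).

The first result rests on the continuation principle of Leray and Schauder [16, 18]. The third rests on using the barrier value as the parameter in place of $\varepsilon$. Exchanging a multiplier for a constraint level is a familiar device in convex programming. To our knowledge, the description of the band that it yields here is new.

Section 2 collects definitions and topological tools, and section 3 proves the alternative theorem. Section 4 contains the results on the band, including those for the other function classes of [22]. Section 5 concludes.

*Notation.* $R^n_+$ and $R^n_{++}$ are the nonnegative and positive orthants, and vector inequalities are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $[x]_+$ for the componentwise positive part. A *component* of a set is a connected component. Throughout, $f$ is continuous on $R^n_+$. In degree arguments it is extended to $R^n$ as $f([x]_+)$.

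## 2. Preliminaries

For $x,y\in R^n_+$, put

$$\pi_i(x,y)=(x_i-y_i)(f_i(x)-f_i(y)),\qquad P(x,y)=\sum_{i=1}^n\max\{\pi_i(x,y),0\}.$$

The following conditions are imposed for all distinct $x,y\in R^n_+$.

**Definition 2.1** [12, 22, 23].

(D1) $f$ is a *quasi-P$_*$-map* with constant $\tau\ge0$ if $f(y)^T(x-y)>\tau P(x,y)$ implies $f(x)^T(x-y)\ge0$. It is *quasi monotone* if this holds with $\tau=0$.

(D2) $f$ is *pseudomonotone* if $f(y)^T(x-y)\ge0$ implies $f(x)^T(x-y)\ge0$.

(D3) $f$ is an *E$_0$-function* if $x\ge y$ implies that $x_i>y_i$ and $f_i(x)\ge f_i(y)$ for some $i$.

(D4) $f$ is a *P$(\tau,\alpha,\beta)$-map*, where $\tau,\alpha\ge0$ and $0\le\beta<1$, if

$$(1+\tau)\max_i\pi_i(x,y)+\min_i\pi_i(x,y)+\alpha\|x-y\|^\beta\ge0 .$$

**Definition 2.2** [22]. Let $G=f-f(0)$. The function $f$ is *exceptionally regular* if there are no $\beta\ge0$ and $z\ge0$ with $\|z\|=1$, $G(z)+\beta z\ge0$, and $z^T(G(z)+\beta z)=0$.

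We use the Chen–Harker–Kanzow–Smale function (see [4])

$$\Phi_i(x,y,c)=x_i+y_i-\sqrt{(x_i-y_i)^2+4c},\qquad c\ge0 .$$

It satisfies $\Phi(x,y,c)=0$ if and only if $x\ge0$, $y\ge0$, and $Xy=ce$. Also, $\Phi(x,y,0)=2\min\{x,y\}$.

Let $\Delta=\{w>0:e^Tw=1\}$. For $w\in\Delta$ and $x>0$, let

$$\varphi_w(x)=\sum_i w_i\log x_i .$$

Since $r-1>\log r$ for positive $r\ne1$,

$$\sum_i w_i\frac{y_i}{x_i}-1>\varphi_w(y)-\varphi_w(x)\qquad\text{for all distinct }x,y>0. \tag{2}$$

The *weight* of a point $x\in\mathcal F$ is $w(x)=Xf(x)/x^Tf(x)\in\Delta$. The band consists of the points of weight $e/n$. For $x\in\mathcal F$ and $y\in R^n$,

$$f(x)^T(y-x)=x^Tf(x)\left(\sum_i w_i(x)\frac{y_i}{x_i}-1\right). \tag{3}$$

We need the following classical facts; see [5, 16] for the first lemma and [1] for the second.

**Lemma 2.1.** (i) *Let $O$ be a bounded, relatively open subset of $R^n\times[0,T]$, and let $O_s=\{x:(x,s)\in O\}$. If $H:\overline O\to R^n$ is continuous and has no zero on the relative boundary of $O$, then $\deg(H(\cdot,s),O_s,0)$ does not depend on $s$. The degree on the empty set is zero.*

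(ii) *A continuous injective map from an open subset of $R^n$ into $R^n$ is a homeomorphism onto an open set.*

**Lemma 2.2.** (i) *Each bounded component of a closed set $Z\subseteq R^m$ is contained in a compact, relatively open subset of $Z$.*

(ii) *Let $A$ and $A'$ be disjoint nonempty closed subsets of a compact connected metric space $K$. Then $K\setminus(A\cup A')$ contains a connected set whose closure meets both $A$ and $A'$.*

## 3. Exceptional families and a global alternative theorem

**Definition 3.1.** Let $\varepsilon\ge0$ and $u\in R^n_+$. A sequence $\{x^k\}\subset R^n_+$ is an *$(\varepsilon,u)$-exceptional family* for $f$ if $\|x^k\|\to\infty$ and there are $\mu_k\in(0,1)$ such that

$$y^k:=f(x^k)+\frac12\left(\frac1{\mu_k}-\mu_k\right)(x^k-u)\ge0,\qquad X^ky^k=\mu_k\varepsilon e. \tag{4}$$

For $u=0$ and $\varepsilon>0$, this is the interior-point-$\varepsilon$-exceptional family of [22]. For $u=0$ and $\varepsilon=0$, it is the exceptional family used in solvability theory [10, 20].

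We first state the continuation argument of [16, 18] in the form that we need. Put $\Gamma_\varepsilon=\bigcup_{\varepsilon'\ge\varepsilon}\mathcal U(\varepsilon')$. This set is closed, and $\Gamma_0=\mathcal S\cup\mathcal B$.

**Lemma 3.1.** *Let $\varepsilon\ge0$, and let $H:R^n\times[0,\infty)\to R^n$ be continuous. Suppose that*

(i) *$H(\cdot,0)$ has exactly one zero, and its local degree is one;*

(ii) *the zeros $(x,s)$ of $H$ with $s<1$ form a bounded set;*

(iii) *for $s\ge1$, the zero set of $H(\cdot,s)$ is $\mathcal U(\varepsilon+s-1)$.*

*Then $\Gamma_\varepsilon$ has an unbounded component that meets $\mathcal U(\varepsilon)$.*

*Proof.* Let $Z=H^{-1}(0)$ and $Z_1=Z\cap\{s\ge1\}$. Let $A$ be the closure of $Z\cap\{s<1\}$. The sets $A$ and $A\cap Z_1$ are compact, and the latter lies in $\mathcal U(\varepsilon)\times\{1\}$.

Suppose that every component of $Z_1$ that meets $A$ is bounded. By Lemma 2.2(i) and compactness, $A\cap Z_1$ lies in a compact, relatively open subset $V$ of $Z_1$. Then $W=A\cup V$ is compact, and $Z\setminus W=Z_1\setminus V$ is closed. Hence $W$ has a bounded, relatively open neighborhood $O$ in $R^n\times[0,\infty)$ whose closure misses $Z\setminus W$.

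The map $H$ has no zero on the relative boundary of $O$. Its degree on $O_0$ is one, whereas $O_s$ is empty for large $s$. This contradicts Lemma 2.1(i).

Thus $Z_1$ has an unbounded component that meets $\mathcal U(\varepsilon)\times\{1\}$. On $Z_1$ we have $s=1-\varepsilon+x^Tf(x)/n$, so $s$ is bounded whenever $x$ is. The projection of this component to $R^n$ is therefore an unbounded connected subset of $\Gamma_\varepsilon$ that meets $\mathcal U(\varepsilon)$. $\square$

**Theorem 3.1.** *Let $f$ be continuous, $\varepsilon\ge0$, and $u\in R^n_+$. Then $\Gamma_\varepsilon$ has an unbounded component that meets $\mathcal U(\varepsilon)$, or $f$ has an $(\varepsilon,u)$-exceptional family.*

*Proof.* Define the continuous map

$$H(x,s)=\begin{cases}\Phi\big(x,\ 2sf(x)+(1-s^2)(x-u),\ 2s^2\varepsilon\big),&0\le s\le1,\\[2pt] \Phi\big(x,\ 2f(x),\ 2(\varepsilon+s-1)\big),&s\ge1.\end{cases}$$

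Since $u\ge0$, we have $H(x,0)=2(x-u)$. Thus (i) and (iii) of Lemma 3.1 hold. For $0<s<1$, the equation $H(x,s)=0$ says that $x\ge0$ satisfies (4) with $\mu_k=s$. If there is no $(\varepsilon,u)$-exceptional family, then (ii) holds too, and the lemma applies. $\square$

The case $u=0$, $\varepsilon>0$ strengthens [22, Theorem 3.1]. The case $\varepsilon=0$ is more useful, because the next result then treats all positive parameters at once.

**Proposition 3.1.** *Suppose that $\mathcal S$ is bounded and that $\Gamma_0$ has an unbounded component that meets $\mathcal S$. Then (e) holds, and each central branch meets $\mathcal U(\varepsilon)$ for all small $\varepsilon>0$. If (b) also holds, then each central branch meets $\mathcal U(\varepsilon)$ for all $\varepsilon>0$, and (a)–(e) hold.*

*Proof.* Let $C$ be the component. The set $C\cup\{\infty\}$ is compact and connected in the one-point compactification of $R^n$. Lemma 2.2(ii), with $A=C\cap\mathcal S$ and $A'=\{\infty\}$, gives a central branch.

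On any central branch, the continuous function $x^Tf(x)/n$ is positive and has infimum zero. Its range is therefore an interval with left endpoint zero. Under (b) this interval is unbounded, because the branch is unbounded. This gives (a).

Let $\varepsilon_k\to\varepsilon>0$ and $x^k\in\mathcal U(\varepsilon_k)$. By (b) the sequence $\{x^k\}$ is bounded, and by continuity its accumulation points lie in $\mathcal U(\varepsilon)$. This proves (c), and (d) follows. $\square$

The last paragraph shows that (a) and (b) always imply (c) and (d). Weak univalence is never needed for this purpose.

## 4. Structure of the interior band

### 4.1. Quasi-P$_*$-maps

Exceptional families for strictly feasible quasi-P$_*$ problems were first excluded in [23], in order to prove solvability. The next estimate applies both to such families and to central points.

**Lemma 4.1.** *Fix $u\in\mathcal F$ and $c\ge0$. Let $x\ge0$ and $\lambda\ge0$ satisfy*

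$$y:=f(x)+\lambda(x-u)\ge0,\qquad Xy\le ce. \tag{5}$$

*Then*

$$\pi_i(x,u)\le c+u_if_i(u)-x_if_i(u)\qquad\text{for all }i. \tag{6}$$

*If $f$ is a quasi-P$_*$-map, there is a number $r$, independent of $x$ and $\lambda$, such that $\|x\|>r$ implies*

$$u^Ty+\lambda\|x-u\|^2\le x^Ty. \tag{7}$$

*Proof.* Inequality (6) follows from

$$\pi_i(x,u)=x_iy_i-u_iy_i+u_if_i(u)-x_if_i(u)-\lambda(x_i-u_i)^2 .$$

Consequently $P(x,u)\le nc+u^Tf(u)$. Since $f(u)>0$, for all $x\ge0$ of sufficiently large norm we have

$$f(u)^T(x-u)>\tau\big(nc+u^Tf(u)\big).$$

Then (D1) gives $f(x)^T(x-u)\ge0$, which is (7). $\square$

**Theorem 4.1.** *Let $f$ be a continuous quasi-P$_*$-map, and let $\mathcal S$ be bounded (possibly empty). Then (e) holds if and only if the NCP is strictly feasible. In that case $\mathcal U(\varepsilon)\ne\emptyset$ for all small $\varepsilon\ge0$, and (a)–(e) all hold if and only if (b) holds.*

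*Proof.* Property (e) implies strict feasibility, because $\mathcal B\subseteq\mathcal F$. Conversely, let $u\in\mathcal F$. The members of a $(0,u)$-exceptional family would satisfy (5) with $c=0$ and $\lambda>0$. For those of large norm, (7) would give $x=u$, which is absurd. Now apply Theorem 3.1 with $\varepsilon=0$, and then Proposition 3.1. $\square$

*Remark 4.1.* The boundedness of $\mathcal S$ cannot be dropped. Let $n=2$ and $f(x)=\rho(x)e$, where $\rho\ge0$ is continuous, nonzero, and supported in a disc in $R^2_{++}$ that misses the diagonal. Then $f$ is quasi monotone and $\mathcal F\ne\emptyset$, but $\mathcal B=\emptyset$.

The weakest of the three properness conditions in [22] is its Condition 4.3, which can be stated as follows.

**Condition Q.** *There is no sequence $\{x^k\}\subset R^n_{++}$ such that $\|x^k\|\to\infty$, $[-f(x^k)]_+\to0$, $\{f(x^k)\}$ is bounded, and $\{X^kf(x^k)\}$ is bounded above.*

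It is left open after [22, Theorem 4.2] whether this condition makes $\mathcal U(\varepsilon)$ bounded. It does.

**Corollary 4.1.** *Let $f$ be a continuous quasi-P$_*$-map satisfying Condition Q, and let the NCP be strictly feasible. Then $\mathcal S$ is nonempty and bounded, and (a)–(e) hold.*

*Proof.* Suppose that $x^k\in\mathcal U(\varepsilon_k)$, $0\le\varepsilon_k\le\bar\varepsilon$, and $\|x^k\|\to\infty$. Take $u\in\mathcal F$. By (7) with $\lambda=0$, we have $u^Tf(x^k)\le n\bar\varepsilon$ for large $k$. Hence the nonnegative vectors $f(x^k)$ are bounded.

Choose $\tilde x^k>0$ so close to $x^k$ that $\|\tilde x^k-x^k\|\le1$, $\|f(\tilde x^k)-f(x^k)\|\le1/k$, and $\tilde X^kf(\tilde x^k)\le(\bar\varepsilon+1)e$. This sequence violates Condition Q. Therefore $\mathcal S$ is bounded and (b) holds, and Theorem 4.1 applies. $\square$

Without any properness, the band has topological dimension at most two, whatever the value of $n$.

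**Theorem 4.2.** *Let $f$ be a continuous quasi-P$_*$-map, and let the NCP be strictly feasible. Then*

$$\Lambda(x)=\big(x^Tf(x)/n,\ \varphi_{e/n}(x)\big)$$

*maps $\mathcal B$ homeomorphically onto a relatively closed subset of $(0,\infty)\times R$. In particular, for $\varepsilon>0$ the set $\mathcal U(\varepsilon)$ is homeomorphic to a closed subset of the line.*

*Proof.* Suppose that $\Lambda(x)=\Lambda(y)=(\varepsilon,t)$ with $x\ne y$. Then

$$\pi_i(x,y)=-\varepsilon(x_i-y_i)^2/(x_iy_i)\le0,$$

so $P(x,y)=0$. By (2) and (3), both $f(y)^T(x-y)$ and $f(x)^T(y-x)$ are positive. This contradicts (D1). Hence $\Lambda$ is injective.

Now let $x^k\in\mathcal B$ and $\Lambda(x^k)\to(\varepsilon,t)\in(0,\infty)\times R$. Take $u\in\mathcal F$. If $\|x^k\|\to\infty$ along a subsequence, then (7) with $\lambda=0$ gives $\sum_iu_i/x^k_i\le n$ for its late terms. Thus $x^k\ge u/n$, and so $\varphi_{e/n}(x^k)\to\infty$ along the subsequence, a contradiction.

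Hence $\{x^k\}$ is bounded, and its accumulation points lie in $\mathcal U(\varepsilon)\subseteq\mathcal B$. The continuous injection $\Lambda$ is therefore proper, and so it is a closed embedding. $\square$

The next example shows that, for every $\tau>0$, the plane in Theorem 4.2 cannot be replaced by a line, nor the branch in Theorem 4.1 by a path.

**Example 4.1.** Fix $\tau>0$. Let $\theta:R^2\to R$ be a Lipschitz function for which $\psi(z)=\theta(z)-z_1+z_2$ has compact support. For $L>0$, define

$$\gamma(x)=1-\frac{\psi(x-Le)}{\max\{x_2,L/2\}},\qquad \rho(x)=\exp(x_1-x_2),\qquad f(x)=\rho(x)\begin{pmatrix}1\\ \gamma(x)\end{pmatrix}.$$

Both $\sup|\gamma-1|$ and the Lipschitz constant of $\gamma$ are $O(1/L)$. Take $L$ so large that $\psi(\cdot-Le)$ is supported in $\{x>Le/2\}$, that $\gamma\ge1/2$, and that

$$|\gamma(x)-\gamma(y)|\le\frac\tau4\min\{1,\|x-y\|_1\}.$$

We claim that $f$ is a quasi-P$_*$-map with constant $\tau$. It suffices to show that, if $f(y)^T(x-y)$ and $f(x)^T(y-x)$ are both positive, then both are at most $\tau P(x,y)$. With $d=x-y$, their positivity means

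$$d_1+\gamma(y)d_2>0>d_1+\gamma(x)d_2 .$$

Hence $d_1d_2<0$, and by symmetry we may assume $d_1>0>d_2$. Put $\sigma=\|d\|_1$. Then $|d_2|<2d_1$ and $\rho(y)=\rho(x)\exp(-\sigma)$. Each of the two numbers is thus at most

$$\rho(x)|\gamma(x)-\gamma(y)||d_2|\le\frac\tau2\rho(x)d_1\min\{1,\sigma\}\le\tau\rho(x)d_1\big(1-\exp(-\sigma)\big)=\tau\pi_1(x,y).$$

This proves the claim.

Since $f>0$, we have $\mathcal S=\{0\}$ and

$$\mathcal B=\{x>0:x_1=x_2\gamma(x)\}=\{x>0:\theta(x-Le)=0\}.$$

Outside a compact subset of $R^2_{++}$, the band consists of the points $\varepsilon e\in\mathcal U(\varepsilon)$. So (b) holds, and Theorem 4.1 gives (a)–(e). Condition Q fails along $x^k=(1,k)^T$, so [22, Theorem 4.2] does not apply. We now make two choices of $\theta$.

(i) If $\theta(z)=(z_1-z_2)\min\{1,\operatorname{dist}(z,\mathbb B)\}$, then the band contains a disc.

(ii) Write $p=z_1+z_2$ and $q=z_1-z_2$. Let $s(p)=\sin(\pi/p)$ for $0<|p|\le1$, and $s(p)=0$ otherwise. Let $Z$ be the closure of the graph $q=s(p)$. The sign of $q-s(p)$ is locally constant off $Z$, so

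$$\theta_0(z)=\operatorname{sign}(q-s(p))\operatorname{dist}(z,Z)$$

is Lipschitz. Outside the square $|p|,|q|\le1$ it has the sign of $q$. Take $\theta=\chi\theta_0+(1-\chi)q$, where $\chi:R^2\to[0,1]$ is Lipschitz, has compact support, and equals one on that square. The zero set of $\theta$ is $Z$, which no path can traverse from $p<0$ to $p>0$. Thus no path in $\mathcal B$ joins the points near $\mathcal S$ to the distant points. In particular, $\mathcal U(\cdot)$ has no continuous selection on $(0,\infty)$.

### 4.2. Quasi monotone functions

For $\tau=0$ the situation is different. The reason is that points of equal weight are linearly ordered.

**Lemma 4.2.** *Let $f$ be continuous and quasi monotone. Let $x,y\in\mathcal F$ be distinct points of the same weight $w$, with $\varphi_w(y)\le\varphi_w(x)$. Then*

$$\sum_iw_i\frac{y_i}{x_i}<1\qquad\text{and}\qquad\varphi_w(y)<\varphi_w(x).$$

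*Proof.* By (2) and (3), $f(y)^T(x-y)>0$. By continuity, $f(y')^T(x-y')>0$ for $y'=y+\eta e$ with $\eta>0$ small. Quasi monotonicity gives $f(x)^T(x-y')\ge0$, and hence

$$f(x)^T(x-y)\ge\eta e^Tf(x)>0 .$$

By (3) this is the first assertion. The second follows from the first and (2). $\square$

Define

$$\Psi:\mathcal F\to\Delta\times R,\qquad\Psi(x)=\big(w(x),\ \varphi_{w(x)}(x)\big).$$

By Lemma 4.2, $\Psi$ is injective when $f$ is quasi monotone. We may then put

$$T_w=\{t:(w,t)\in\Psi(\mathcal F)\},\qquad x^w(t)=\Psi^{-1}(w,t),\qquad g_w(t)=x^w(t)^Tf(x^w(t)).$$

For $w=e/n$ we have $\mathcal B=x^w(T_w)$ and $x^w(t)\in\mathcal U(g_w(t)/n)$. When $\mathcal S$ is bounded, we also put

$$t_*(w)=\sup\{\varphi_w(z):z\in\mathcal S,\ z>0\},\qquad D=\{(w,t)\in\Delta\times R:t>t_*(w)\}.$$

Either $t_*\equiv-\infty$, or $t_*$ is a finite convex function on $\Delta$. In both cases $D$ is convex and open in $\Delta\times R$.

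**Theorem 4.3.** *Let $f$ be continuous and quasi monotone, and let the NCP be strictly feasible.*

(i) *$\Psi$ is a homeomorphism of $\mathcal F$ onto an open subset of $\Delta\times R$. It is a $C^k$-diffeomorphism if $f$ is of class $C^k$ on $R^n_{++}$, $k\ge1$.*

(ii) *If $s<t$ belong to $T_w$ and $r_i=x^w_i(s)/x^w_i(t)$, then*

$$\sum_iw_ir_i<1,\qquad\sum_iw_i(r_i-1-\log r_i)<t-s. \tag{8}$$

*In particular, $x^w(\cdot)$ is locally Hölder continuous with exponent $1/2$.*

(iii) *Let $(t_1,t_2)$ be a component of $T_w$, possibly unbounded. As $t\downarrow t_1$, the point $x^w(t)$ stays bounded, $g_w(t)\to0$, and all accumulation points of $x^w(t)$ solve the NCP.*

(iv) *If $\mathcal S$ is bounded, then $T_w\supseteq(t_*(w),\infty)$ for every $w\in\Delta$.*

(v) *Let $w=e/n$. Properties (a) and (b) both hold if and only if $T_w$ contains a half-line $(t_0,\infty)$ and $g_w(t)\to\infty$ as $t\to\infty$. In that case (a)–(e) all hold.*

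*Proof.* (i) The set $\mathcal F$ is open in $R^n$, and $\Delta\times R$ is open in an $n$-dimensional affine space. The first assertion follows from Lemmas 4.2 and 2.1(ii).

For the second, it suffices to show that $\Psi'(x)d=0$ implies $d=0$. The equation $\Psi'(x)d=0$ gives $w'(x)d=0$ and $\sum_iw_id_i/x_i=0$, where $w=w(x)$. The latter identity says that $f(x)^Td=0$. Differentiating $Xf(x)=(x^Tf(x))w(x)$, we find a scalar $\sigma$ such that

$$f_i(x)d_i+x_i(f'(x)d)_i=\sigma w_i\qquad\text{for all }i.$$

Multiplying by $d_i/x_i$ and summing gives

$$\sum_i\frac{f_i(x)}{x_i}d_i^2+d^Tf'(x)d=0. \tag{9}$$

The second term is nonnegative, by the standard first-order property of quasi monotone maps [13]. Indeed, for small $h,\eta>0$ and $y=x+hd+\eta e$, we have $f(x)^T(y-x)>0$, and hence $f(y)^T(y-x)\ge0$. Letting $\eta\downarrow0$ gives $(f(x+hd)-f(x))^Td\ge0$. Dividing by $h$ and letting $h\downarrow0$ gives $d^Tf'(x)d\ge0$. Thus (9) forces $d=0$.

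(ii) The first inequality is Lemma 4.2. The second follows because $\sum_iw_i\log r_i=s-t$. On a compact subinterval of $T_w$, the ratios $r_i$ stay in a compact subset of $(0,\infty)$. There $r-1-\log r\ge c(r-1)^2$ for some $c>0$, which gives the Hölder estimate.

(iii) Fix $t\in(t_1,t_2)$. By (8), $x_i^w(s)\le x_i^w(t)/w_i$ for $t_1<s<t$, so these points are bounded. An accumulation point $\bar x$ as $s\downarrow t_1$ satisfies $\bar x\ge0$, $f(\bar x)\ge0$, and $\bar Xf(\bar x)=\bar gw$ for some $\bar g\ge0$.

If $\bar g>0$, then $\bar x\in\mathcal F$ and $\Psi(\bar x)=(w,t_1)$. In particular $t_1$ is finite and belongs to the open set $T_w$, which is impossible. Hence $\bar g=0$ for every accumulation point, and (iii) follows.

(iv) We first show that

$$x^k\in\mathcal F,\quad\|x^k\|\to\infty,\quad w(x^k)\to w\in\Delta\quad\Longrightarrow\quad\varphi_{w(x^k)}(x^k)\to\infty. \tag{10}$$

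Take $u\in\mathcal F$. For large $k$ we have $f(u)^T(x^k-u)>0$, and hence $f(x^k)^T(x^k-u)\ge0$. By (3), $x_i^k\ge w_i(x^k)u_i$ for all $i$. All coordinates and weights are thus bounded away from zero, and (10) follows.

By Theorem 4.1 the band is unbounded. Therefore (10), with $w=e/n$, shows that $\Psi(\mathcal F)\cap D\ne\emptyset$. This intersection is open by (i).

To see that it is closed in $D$, let $\Psi(x^k)\to(w,t)\in D$. By (10), the sequence $\{x^k\}$ is bounded, and we may assume that $x^k\to\bar x$. Since $t$ is finite, $\bar x>0$ and $\varphi_w(\bar x)=t>t_*(w)$. Hence $\bar x\notin\mathcal S$. But $f(\bar x)\ge0$ and $\bar Xf(\bar x)=\bar gw$ with $\bar g\ge0$, so $\bar g>0$. Thus $\bar x\in\mathcal F$ and $\Psi(\bar x)=(w,t)$. As $D$ is connected, $D\subseteq\Psi(\mathcal F)$.

(v) For every $t\in R$, the set $x^w(T_w\cap(-\infty,t])$ is bounded. To see this when $T_w\neq\emptyset$, fix $s\in T_w$. The points with parameter at most $s$ are bounded by (8). Those with parameter in $(s,t]$ satisfy $x_i\ge w_ix_i^w(s)$ and $\varphi_w(x)\le t$, so they are bounded too. On the other hand, $\|x^w(t)\|\ge\exp t$. Hence a subset of $\mathcal B$ is bounded if and only if its parameters are bounded above.

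Suppose that $T_w\supseteq(t_0,\infty)$ and $g_w(t)\to\infty$. The preceding observation gives (b). By (iii), the image of the component of $T_w$ containing $(t_0,\infty)$ is a central branch, and $g_w$ takes every positive value on that component. This gives (a) and (e), and (c) and (d) follow from (a) and (b).

Conversely, assume (a) and (b). By (a) and the continuity of $f$, the band is unbounded, so $T_w$ is unbounded above. By (b), $g_w(t)\to\infty$ as $t\to\infty$ in $T_w$. Choose $t_0$ such that $g_w\ge1$ on $T_w\cap(t_0,\infty)$. By (iii), no component of $T_w$ has its left endpoint in $[t_0,\infty)$. Hence $(t_0,\infty)\subseteq T_w$. $\square$

For pseudomonotone functions, strict feasibility is the only assumption needed. The next result extends the homeomorphism and path theorems for monotone problems [8, 15, 17], with the barrier value as the parameter.

**Corollary 4.2.** *Let $f$ be continuous and pseudomonotone, and let the NCP be strictly feasible. Then $\mathcal S$ is nonempty and compact, and $\Psi$ is a homeomorphism of $\mathcal F$ onto $D$. In particular, $\mathcal F$ is homeomorphic to $R^n$. For every $w\in\Delta$ the following hold.*

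(i) *The points of weight $w$ form the single curve $x^w(t)$, $t_*(w)<t<\infty$, and $\|x^w(t)\|\to\infty$ as $t\to\infty$. For $w=e/n$ this curve is the whole band.*

(ii) *The curve is bounded as $t\downarrow t_*(w)$. Each accumulation point $\bar x$ solves the NCP and satisfies $\bar x_i\ge w_iz_i$ for all $z\in\mathcal S$ and all $i$.*

(iii) *If $\mathcal S$ contains a positive point, then $x^w(t)$ converges, as $t\downarrow t_*(w)$, to the unique maximizer of $\varphi_w$ on $\mathcal S\cap R^n_{++}$.*

*Proof.* By Theorem 4.3(iii), $\mathcal S\ne\emptyset$. If $z\in\mathcal S$ and $x\in\mathcal F$, then $f(z)^T(x-z)\ge0$, and hence $f(x)^T(x-z)\ge0$. By (3),

$$\sum_iw_i(x)\frac{z_i}{x_i}\le1. \tag{11}$$

Thus the closed set $\mathcal S$ is bounded. If $z>0$, then (2) and (11) give $\varphi_{w(x)}(z)<\varphi_{w(x)}(x)$. Hence $T_w\subseteq[t_*(w),\infty)$. Since $T_w$ is open, Theorem 4.3(iv) gives $T_w=(t_*(w),\infty)$. Assertions (i) and (ii) now follow from Theorem 4.3 and (11).

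In (iii), $t_*(w)$ is finite. Each accumulation point $\bar x$ is therefore positive, satisfies $\varphi_w(\bar x)=t_*(w)$, and is a maximizer. For any maximizer $z$, (11) gives $\sum_iw_iz_i/\bar x_i\le1$ in the limit. By (2), $z=\bar x$. $\square$

**Example 4.2.** The function $f(x)=e/(1+e^Tx)^2$ is pseudomonotone on $R^n_+$, and $\mathcal S=\{0\}$. Its band is the ray $\{re:r>0\}$, on which $\varepsilon=r/(1+nr)^2$. So $\mathcal U(\varepsilon)$ has two points for $0<\varepsilon<1/(4n)$ and none for $\varepsilon>1/(4n)$. Both (a) and (b) fail. The change of parameter in Corollary 4.2 is therefore necessary.

### 4.3. The curves that occur

We now show that the first inequality in (8) is the only restriction on a compact piece of the curve. The proof uses the normal field of a nested family of convex bodies. Such fields are standard in quasiconvex analysis [3]. Bolte and Pauwels [2] used nested convex bodies to construct, among other examples, a nonconvergent central path for a Legendre barrier.

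**Theorem 4.4.** *Let $w\in\Delta$ and $a<b$. Let $x:[a,b]\to R^n_{++}$ and $g:[a,b]\to(0,\infty)$ be continuous, with $\varphi_w(x(t))=t$. The following are equivalent.*

(i) *Some continuous quasi monotone $f$ satisfies $X(t)f(x(t))=g(t)w$ on $[a,b]$.*

(ii) *Some continuous pseudomonotone $f$ satisfies the same identity.*

(iii) *$\sum_iw_ix_i(s)/x_i(t)<1$ whenever $a\le s<t\le b$.*

*For any $f$ as in (i), $x^w(t)=x(t)$ and $g_w(t)=g(t)$ on $[a,b]$.*

*Proof.* Clearly (ii) implies (i). Lemma 4.2 shows that (i) implies (iii) and the last assertion. We assume (iii) and construct $f$ in three steps.

*Step 1: a smooth convex body at each point of the arc.* Let $\nu_t$ be the unit vector in the direction of $X(t)^{-1}w$, and put

$$\delta(s,t)=\nu_t^T(x(t)-x(s)),\qquad a\le s\le t\le b.$$

This function is continuous, and it is positive for $s<t$ by (iii). For $r\ge0$, define

$$\omega_0(r)=\max_{a\le s\le t\le b}\Big\{\|\nu_t-\nu_s\|r-\tfrac12\delta(s,t)\Big\}.$$

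The function $\omega_0$ is convex, nondecreasing, and nonnegative, with $\omega_0(0)=0$. For each $\eta>0$, compactness shows that $\delta$ is bounded away from zero on the pairs with $\|\nu_t-\nu_s\|\ge\eta$. Hence $\omega_0(r)\le\eta r$ for small $r$; that is, $\omega_0(r)=o(r)$ as $r\downarrow0$. Set

$$\omega(r)=r^2+\int_1^2\omega_0(\xi r)\,d\xi .$$

Then $\omega\ge\omega_0$, and $\omega$ is convex, nondecreasing, and $o(r)$ at zero. It is $C^1$ on $(0,\infty)$, since the integral equals $r^{-1}\int_r^{2r}\omega_0$. Therefore

$$q_s(y)=\nu_s^T(y-x(s))+\omega(\|y-x(s)\|)$$

is convex and differentiable on $R^n$, and $q_s(x(s)-\eta\nu_s)<0$ for small $\eta>0$.

It follows that $E_s=\{y:q_s(y)\le0\}$ is a compact convex set with nonempty interior. It contains $x(s)$, and it has exactly one outer unit normal at each boundary point. Moreover, $E_s-x(s)=Q(E_{s'}-x(s'))$ for every orthogonal $Q$ with $Q\nu_{s'}=\nu_s$. Since $Q$ can be chosen near the identity when $s$ is near $s'$, the set $E_s$ is continuous in $s$ in the Hausdorff metric.

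For $s\le t$, $y\in E_s$, and $r=\|y-x(s)\|$, we have

$$\begin{aligned}\nu_t^T(y-x(t))&=\nu_s^T(y-x(s))+(\nu_t-\nu_s)^T(y-x(s))-\delta(s,t)\\&\le-\omega(r)+\omega_0(r)-\tfrac12\delta(s,t)\le-\tfrac12\delta(s,t).\end{aligned} \tag{12}$$

*Step 2: a strictly increasing family of bodies.* For $r\ge0$, let

$$m(r)=\min\big\{\delta(s,t):t-s\ge\min\{r,b-a\}\big\},\qquad\rho(r)=\frac1{2(b-a)}\int_0^rm(\xi)\,d\xi .$$

The function $m$ is nondecreasing, and it is positive for $r>0$. Thus $\rho$ is continuous, strictly increasing, and unbounded, with $\rho(0)=0$. Also,

$$\rho(t-s)\le\tfrac12\delta(s,t)\qquad\text{for }a\le s\le t\le b. \tag{13}$$

Fix an interior point $z$ of $E_a$, and define compact convex sets by

$$C_t=\begin{cases}z+(t-a+1)(E_a-z),&a-1\le t\le a,\\[2pt] \operatorname{conv}\displaystyle\bigcup_{a\le s\le\min\{t,b\}}\big(E_s+\rho(t-s)\mathbb B\big),&t\ge a.\end{cases}$$

For unit vectors $v$, let $h(t,v)=\max_{y\in C_t}v^Ty$. For $t\ge a$,

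$$h(t,v)=\max_{a\le s\le\min\{t,b\}}\Big\{\max_{y\in E_s}v^Ty+\rho(t-s)\Big\}.$$

From this formula and the definition for $t\le a$, we see that $h$ is jointly continuous and strictly increasing in $t$. It tends to infinity with $t$, uniformly in $v$.

For $t>a-1$, each boundary point $y$ of $C_t$ has exactly one outer unit normal. This is clear for $t\le a$. For $t>a$, write $y$ as a convex combination, with positive coefficients, of points $p_j+p_j'$, where $p_j\in E_{s_j}$ and $p_j'\in\rho(t-s_j)\mathbb B$. Every outer unit normal of $C_t$ at $y$ is then an outer unit normal of $E_{s_1}$ at $p_1$, and the latter is unique.

Finally, (12) and (13) show that

$$x(t)\in C_t\subseteq\{y:\nu_t^T(y-x(t))\le0\}\qquad\text{for }a\le t\le b. \tag{14}$$

*Step 3: the function.* Let $M(y,t)=\max_{\|v\|=1}\{v^Ty-h(t,v)\}$, so that $y\in C_t$ if and only if $M(y,t)\le0$. The function $M$ is continuous and strictly decreasing in $t$. It equals $\|y-z\|$ at $t=a-1$ and tends to $-\infty$ as $t\to\infty$.

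For $y\ne z$, it therefore has a unique root $t=\vartheta(y)>a-1$, and $\vartheta$ is continuous. The maximizers in $M(y,\vartheta(y))$ are the outer unit normals of $C_{\vartheta(y)}$ at $y$. By Step 2 there is exactly one, say $N(y)$. Uniqueness of the maximizer and compactness of the sphere make $N$ continuous on $R^n\setminus\{z\}$. By (14), $x(t)\ne z$, $\vartheta(x(t))=t$, and $N(x(t))=\nu_t$.

The map $x(\cdot)$ is a homeomorphism onto a compact set. By the Tietze extension theorem, there is a continuous $\ell:R^n\to R$ with

$$\ell(x(t))=\log\frac{g(t)\|X(t)^{-1}w\|}{\|x(t)-z\|}.$$

Define $f(z)=0$ and $f(y)=\|y-z\|\exp(\ell(y))N(y)$ for $y\ne z$. Then $f$ is continuous and $f(x(t))=g(t)X(t)^{-1}w$.

To verify pseudomonotonicity, let $f(y)^T(y'-y)\ge0$. We may assume $y'\ne z$. If $y=z$, then $y\in C_{\vartheta(y')}$. If $y\ne z$, then

$$N(y)^Ty'\ge N(y)^Ty=h(\vartheta(y),N(y)).$$

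Hence $M(y',\vartheta(y))\ge0$ and $\vartheta(y')\ge\vartheta(y)$, so again $y\in C_{\vartheta(y')}$. In both cases $N(y')^T(y'-y)\ge0$, as required. $\square$

**Corollary 4.3.** *The band of a continuous quasi monotone problem has Hausdorff dimension at most two. For each $n\ge3$, there is a strictly feasible, continuous pseudomonotone problem whose band has Hausdorff dimension exactly two. In particular, the exponent $1/2$ in Theorem 4.3(ii) cannot be increased.*

*Proof.* A locally Hölder curve of exponent $\kappa$ has Hausdorff dimension at most $1/\kappa$. This gives the upper bound, and it reduces the last assertion to the second.

Let $n\ge3$. By scaling Hilbert's curve [19], we obtain a map $\zeta:[0,1]\to\{z:e^Tz=0\}$ whose image is a two-dimensional square and which satisfies $\|\zeta(t)-\zeta(s)\|_\infty\le|t-s|^{1/2}$. Put $x_i(t)=\exp(t+\zeta_i(t))$, so that $\varphi_{e/n}(x(t))=t$. Since $\exp d\le1+d+d^2$ for $|d|\le1$, for $s<t$ we have

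$$\frac1n\sum_i\frac{x_i(s)}{x_i(t)}\le(1+t-s)\exp(s-t)<1 .$$

By Theorem 4.4, this arc lies in the band of a continuous pseudomonotone problem. The locally Lipschitz map $x\mapsto(\log x_i-\varphi_{e/n}(x))_{i=1}^n$ sends the arc onto the square. The arc therefore has dimension at least two. $\square$

### 4.4. E$_0$-functions, P$(\tau,\alpha,\beta)$-maps, and exceptionally regular functions

We finish with the other classes treated in [22]. For E$_0$-functions we use the covering-vector homotopy of Lemke's method (see [6]) and the following condition.

**Condition E.** *There is no sequence $\{x^k\}\subset R^n_+$ such that $\|x^k\|\to\infty$, $\{f(x^k)\}$ is bounded below, and $\{X^kf(x^k)\}$ is bounded above.*

This is implied by Condition 4.1 of [22], which is the hypothesis used there for E$_0$-functions. Indeed, a sequence violating Condition E can be perturbed to a positive one, and we may assume that some coordinate tends to infinity. Then $[-f(x^k)]_+/\|x^k\|\to0$, and $f_i(x^k)$ is bounded whenever $x_i^k\to\infty$. For such a sequence, Condition 4.1 of [22] requires $\max_ix_i^kf_i(x^k)$ to be unbounded above.

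**Theorem 4.5.** *Let $f$ be a continuous E$_0$-function, and choose $t_0>0$ with $f(0)+t_0e>0$. Suppose that the solutions of the NCPs for $f+te$, $0\le t\le t_0$, form a bounded set. Then (e) holds, and (a)–(e) all hold if and only if (b) holds. In particular, (a)–(e) hold for every continuous E$_0$-function satisfying Condition E.*

*Proof.* Let

$$H(x,s)=\begin{cases}\Phi\big(x,\ f(x)+(1-s)t_0e,\ 0\big),&0\le s\le1,\\[2pt] \Phi\big(x,\ f(x),\ s-1\big),&s\ge1.\end{cases}$$

If $0\ne x\ge0$, then (D3) gives an index $i$ with $x_i>0$ and $f_i(x)+t_0>0$. Thus the origin is the only zero of $H(\cdot,0)$, and $H(x,0)=2x$ near it. Lemma 3.1 with $\varepsilon=0$ and Proposition 3.1 give the first assertions.

A solution for $f+te$, $0\le t\le t_0$, satisfies $f(x)\ge-t_0e$ and $Xf(x)\le0$. A point of $\mathcal U(\varepsilon)$, $\varepsilon\le\bar\varepsilon$, satisfies $f(x)\ge0$ and $Xf(x)\le\bar\varepsilon e$. Condition E bounds both sets. $\square$

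For example, let $f(x)=(1+x_2-x_3,1,1)^T$. This E$_0$-function violates Condition E along $(k,1,2)^T$, so [22, Theorem 4.1] does not apply. Theorem 4.5 does, since the only solution for $f+te$, $t\ge0$, is the origin, and $\mathcal U(\varepsilon)=\{\varepsilon e\}$.

In the two remaining classes, (a) and (b) are due to [22]. We add (e) and remove weak univalence from (c). The growth estimates follow the ideas of [22, 23].

**Theorem 4.6.** *Let $f$ be continuous. Properties (a)–(e) hold in each of the following cases.*

(i) *$f$ is a P$(\tau,\alpha,\beta)$-map and the NCP is strictly feasible.*

(ii) *$f$ is exceptionally regular and $G=f-f(0)$ is positively homogeneous of degree $\alpha>0$.*

*Proof.* Take $u\in\mathcal F$ in case (i) and $u=0$ in case (ii). We show that, for each $c\ge0$, the points $x\ge0$ satisfying (5) for some $\lambda\ge0$ form a bounded set. This excludes $(0,u)$-exceptional families, bounds $\mathcal S$, and gives (b). Theorem 3.1 and Proposition 3.1 then finish the proof.

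(i) Put $C=c+\max_iu_if_i(u)$. For $x\ne u$, (6) and (D4) give

$$\big(\min_if_i(u)\big)\|x\|_\infty\le(2+\tau)C+\alpha\|x-u\|^\beta .$$

This bounds $x$, because $\beta<1$.

(ii) Suppose that $(x^k,\lambda_k,y^k)$ satisfy (5), with $r_k=\|x^k\|\to\infty$ and $z^k=x^k/r_k\to z$. Put $\beta_k=\lambda_kr_k^{1-\alpha}\ge0$. Then

$$0\le r_k^{-\alpha}y^k=G(z^k)+r_k^{-\alpha}f(0)+\beta_kz^k .$$

The inner product of this vector with $z^k$ lies between $0$ and $nc\,r_k^{-1-\alpha}$. Hence $\beta_k\to\beta:=-z^TG(z)\ge0$. In the limit, $G(z)+\beta z\ge0$ and $z^T(G(z)+\beta z)=0$. This contradicts exceptional regularity. $\square$

## 5. Conclusions

When the solution set is bounded, the absence of an ordinary exceptional family produces a connected set of central points that runs from the solution set to infinity. Property (b) then implies the other properties of $\mathcal U(\cdot)$. In this way Theorems 3.1 and 4.1–4.4 of [22] all acquire stronger conclusions, and those on E$_0$-functions and quasi-P$_*$-maps hold under weaker hypotheses.

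For quasi monotone problems the band is a union of curves parametrized by the barrier value. For strictly feasible pseudomonotone problems it is one curve. Theorem 4.4 describes the compact pieces of these curves completely, and Example 4.1 shows that the description does not extend to any positive quasi-P$_*$ constant.

We have not proved convergence of the whole curve when all solutions lie on the boundary of the orthant, and we give no complexity bound. For smooth quasi monotone $f$, however, Theorem 4.3(i) shows that the system $\Psi(x)=(w,t)$ has a nonsingular Jacobian at every strictly feasible point. It is thus a natural starting point for a path-following method.
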